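\documentclass[11pt]{article}

\usepackage{a4wide,amsmath,amssymb,amsthm}

\title{On the limits of preconditioning square weighted least squares
       with an approximate model matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tilA}{\tilde{A}}
\newcommand{\tilL}{\tilde{L}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\maketitle

\begin{abstract}
We consider square weighted least-squares problems whose weighting matrix has
condition number at most $\kappa$ and whose model matrix is known up to a
relative error $\eps$. The exact model is accessed only through products with
the normal matrix, and all other operations are free and exact. In the worst
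case over all dimensions, for fixed $k$ and $\eps\to0$, a preconditioner using
$2^{k+1}-2$ products can keep the condition number bounded if and only if
$\kappa\eps^{k+2}$ is bounded. For $\eps\le1/100$ and $\kappa\ge16/\eps^2$,
halving the residual takes $\kappa^{1/(\log_2(1/\eps)+O(1))}$ products, up to a
constant factor. The lower bounds cover randomized methods. For the background
term of weakly-constrained 4D-Var with $N$ sub-windows, $3N$ products suffice
if the model errors are uncorrelated in time, while $2^{N-1}$ may be needed if
they are correlated and $\kappa$ is exponential in $N$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be nonsingular and $W\in\R^{n\times n}$ be symmetric
positive-definite. We are interested in the weighted least-squares problem
\begin{equation}\label{eq:wls}
\min_{x\in\R^n}\tfrac12\|Ax-b\|_{W^{-1}}^2
\end{equation}
and in the iterative solution of its normal equations
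\begin{equation}\label{eq:normal}
Kx=A^TW^{-1}b,\qquad K=A^TW^{-1}A.
\end{equation}
A matrix of this type is the background part of the Hessian in
weakly-constrained 4D-Var data assimilation \cite{Trem06}. One often has a
nonsingular approximation $\tilA$ of $A$ which is cheap to invert, and wishes to
know how accurate it must be when $W$ is ill-conditioned. Writing $\|\cdot\|$
for the Euclidean norm, we assume throughout that
\begin{equation}\label{eq:class}
\|W\|\,\|W^{-1}\|\le\kappa,\qquad \|E\|\le\eps,\qquad E=A\tilA^{-1}-I,
\end{equation}
where $\kappa\ge1$ and $0<\eps<1$ are known.

Braess and Peisker \cite{BraePeis86} found that the square of a good
preconditioner can be a poor one, a phenomenon revisited by Wathen
\cite{Wath22}. Gratton, G\"urol, Simon and Toint \cite{GGST18} brought in the
weights. They proved that preconditioning $K$ by $\tilA^TW^{-1}\tilA$ places the
eigenvalues within $(1+\kappa)\eps+\kappa\eps^2$ of one, and recommended
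choosing $\tilA$ so that $\kappa\eps=O(1)$. Lazzarino, Nakatsukasa and Zerbinati
\cite{LNZ25} express these eigenvalues as the squared singular values of $I+E$
in the weighted inner product, from which it follows at once that a small
$\kappa\eps^2$ is enough. For fixed $\eps$, however, the iteration bounds that
can be drawn from these analyses grow at least like $\sqrt\kappa$. This rate is
optimal when nothing is known about the matrix except its condition number
\cite{NemiYudi83,DEM26,Sham26}. Those lower bounds do not apply here, because
$\tilA$ and $W$ reveal much of the structure of $K$.

The aim of this paper is to find how far the rule $\kappa\eps=O(1)$ can be
relaxed by any method that works with the normal matrix. We count products with
$K$, treat all computations with $\tilA$ and $W$ as free, and take the worst
case over all dimensions. For fixed $k\ge0$ and $\eps\to0$, we prove that
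\begin{itemize}
\item $2^k-1$ products can drive the relative residual to zero if and only if
$\kappa\eps^{k+2}\to0$;
\item a preconditioner applied with $2^{k+1}-2$ products can keep the condition
number bounded if and only if $\kappa\eps^{k+2}$ is bounded.
\end{itemize}
Every power of $\eps$ is therefore attainable, and each further power doubles
the cost. For $\eps\le1/100$ and $\kappa\ge16/\eps^2$, the number of products
needed to halve the residual lies between
\[
\tfrac18\,\kappa^{1/\log_2(4/\eps)}\qquad\text{and}\qquad
\tfrac12\,\kappa^{1/\log_2(1/(10\eps))}.
\]
Thus a model of fixed small error lowers the exponent of $\kappa$ well below
$1/2$, but the dependence on $\kappa$ stays polynomial. The restriction to $K$
is essential. If products with $A$ itself are available, $k$ steps of iterative
refinement succeed when $\kappa\eps^{k+2}\to0$. The two kinds of access are thus
exponentially far apart.

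The closest result we know is due to Kelner, Marsden, Sharan, Sidford, Valiant
and Yuan \cite{KMSSVY21}. For a Hessian whose spectrum consists of a few
separated clusters, they interleave long and short steps recursively, and they
prove a nearly matching lower bound which is a product over the clusters. In our
setting the spectrum need have no gaps, and the lower bound must withstand a
method that knows $\tilA$ and $W$. Our upper bound also interleaves steps, in
the W-cycle pattern familiar from multilevel methods \cite{AxelVass89} and from
step-size schedules \cite{AltsParr23}. Our examples run cyclic reduction
\cite{BGN70} backwards, much as the subdivision gadgets of Oliveira and Terhal
\cite{OlivTerh08} replace an interaction by a heavily weighted intermediate
variable. The use of tridiagonal matrices and random rotations to delay the flow
of information is classical \cite{NemiYudi83,WoodSreb16}.

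Section~\ref{upper-s} defines the cost model and proves the upper bounds.
Section~\ref{lower-s} constructs the examples that match them.
Section~\ref{da-s} treats data assimilation, and Section~\ref{concl-s} lists
what remains open.

\section{Preconditioning with a budget of products}\label{upper-s}

A \emph{method of cost $t$} knows $\kappa$, $\eps$, $\tilA$ and $W$. It may use a
random seed and perform any measurable computation in exact arithmetic. It first
runs a set-up phase with at most $q$ adaptively chosen products $z\mapsto Kz$.
It then receives its input and performs $t$ rounds, each made of at most $q$
simultaneous products. The number $q$ is arbitrary but may depend only on
$\kappa$, $\eps$ and $t$. We consider two kinds of methods.
\begin{itemize}
\item A \emph{solver} receives $b$ and $A^TW^{-1}b$, and returns $x$. We let
$\delta_t(\kappa,\eps)$ be the infimum of the $\delta$ for which some solver of
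cost $t$ guarantees $\|Ax-b\|_{W^{-1}}\le\delta\|b\|_{W^{-1}}$.
\item A \emph{preconditioner} receives a vector $w$ and returns $Cw$. The
symmetric positive-definite matrix $C$ may depend on the problem and on the
seed, but not on $w$. We let $\chi_t(\kappa,\eps)$ be the infimum of the $\chi$
for which some preconditioner of cost $t$ guarantees
$\lambda_{\max}(CK)/\lambda_{\min}(CK)\le\chi$.
\end{itemize}
Here ``guarantees'' means with probability at least $1/2$ on every problem
satisfying \eqref{eq:class}, in every dimension. The model includes conjugate
gradients with any preconditioner built from $\tilA$ and $W$, as well as
polynomial and limited-memory \cite{GratSartTshi11} preconditioners built from a
bounded number of products with $K$. The methods of this section are
deterministic, need no set-up and make one product per round. All our results
therefore also hold if $t$ simply counts products.

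It is convenient to use the variable $z=\tilA x$ and to set
\[
X=I+E,\qquad V=\|W\|\,W^{-1},\qquad S=X^TVX=\|W\|\,\tilA^{-T}K\tilA^{-1}.
\]
The spectrum of $V$ lies in $[1,\kappa]$, a product with $S$ costs one product
with $K$, and \eqref{eq:normal} becomes $Sz=X^TVb$. In this section we assume
that $\eps\le1/100$, so that $F=I-X^{-1}$ satisfies
\[
\|F\|\le\frac{\eps}{1-\eps}\le\eta,\qquad\text{where }\eta=1.02\,\eps .
\]
Let $\mu_k=\kappa(10\eps)^k$, let $\Pi_k$ be the spectral projector of $V$ for
its eigenvalues larger than $\mu_k$, and let $G_k=V^{-1}\Pi_k$. For a system
$Sz=w$, the \emph{cycle of level $0$} does nothing. The \emph{cycle of level $k$}
consists of the cycle of level $k-1$, the step
\[
z\leftarrow z-G_k(Sz-w),
\]
and the cycle of level $k-1$ again. It has $2^k-1$ steps, whose indices run
through $1,2,1,3,1,2,1,\ldots$. In the original variables, each step applies the
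preconditioner $\tilA^{-1}W\tilA^{-T}$ of \cite{GGST18} with the largest
eigenvalues of $W$ replaced by zero. The cycle multiplies the error by $T_k$,
where
\begin{equation}\label{eq:T}
T_0=I,\qquad T_k=T_{k-1}(I-G_kS)T_{k-1}.
\end{equation}
By induction, $T_k=I-C_kS$ for the symmetric matrices
\begin{equation}\label{eq:C}
C_0=0,\qquad C_k=(I+T_{k-1})C_{k-1}+T_{k-1}G_kT_{k-1}^T .
\end{equation}
In particular $ST_k=T_k^TS$, and $\hat T_k=S^{1/2}T_kS^{-1/2}$ is symmetric.

A single step may increase the error enormously. The next lemma shows that a
complete cycle does not, and that each level gains a factor $10\eps$ in the
bound on $\|ST_k\|$.

\begin{lemma}\label{lem:cycle}
Let $\eps\le1/100$. Then, for all $k\ge0$,
\[
\|T_k\|\le2,\qquad \|ST_k\|\le4\mu_k,\qquad \|C_k\|\le6/\mu_k,\qquad
\|\hat T_k\|\le1 .
\]
\end{lemma}

\begin{proof}
The case $k=0$ follows from $\|S\|\le(1+\eps)^2\kappa$. Assume the bounds for
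$k-1$. Write $T$, $\hat T$, $C$ for the matrices of index $k-1$, and $G$, $\Pi$,
$\mu$ for the quantities of index $k$. Then
\[
\|T\|\le2,\qquad\|ST\|\le0.4\,\mu/\eps,\qquad\|C\|\le0.6/\mu,\qquad
\|G\|\le1/\mu .
\]
Since $(I-\Pi)G_j=0$ for $j\le k$, we have $(I-\Pi)T=I-\Pi$. Since
$S=VX+F^TS$, we also have $GS=\Pi+\Pi E+GF^TS$. Therefore
\begin{equation}\label{eq:split}
(I-GS)T=X^{-1}Y+Z,\qquad Y=I-\Pi-GF^TST,\qquad Z=FY-\Pi ET .
\end{equation}
Now $\|F^TST\|\le\mu/2$ and $\|V(I-\Pi)\|\le\mu$. Each of $Y$ and
$VY=V(I-\Pi)-\Pi F^TST$ is a sum of two terms with orthogonal ranges. As
$\sqrt{5/4}\le1.12$, we get $\|Y\|\le1.12$ and $\|VY\|\le1.12\,\mu$. Hence
\[
\|X^{-1}Y\|\le1.14,\qquad \|SX^{-1}Y\|=\|X^TVY\|\le1.14\,\mu,\qquad
\|Z\|\le3.2\,\eps .
\]
From \eqref{eq:T}, \eqref{eq:C} and \eqref{eq:split} we then obtain
\begin{align*}
\|T_k\|&=\|X^{-1}Y-CSX^{-1}Y+TZ\|\le1.14+0.684+0.064\le2,\\
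\|ST_k\|&=\|T^TSX^{-1}Y+STZ\|\le2.28\,\mu+1.28\,\mu\le4\mu,\\
\|C_k\|&\le3\|C\|+4\|G\|\le6/\mu .
\end{align*}
For the last bound, write
\[
\hat T_k=\hat T^2-(R_0+R_1)(R_0+R_1)^T,\qquad
R_0=S^{1/2}TX^{-1}G^{1/2},\qquad R_1=S^{1/2}TFG^{1/2}.
\]
Because $X^{-1}GX^{-T}\preceq S^{-1}$, we have $R_0R_0^T\preceq\hat T^2$.
Because $\|S^{1/2}T\|^2\le\|T\|\,\|ST\|\le0.8\,\mu/\eps$, we have
$\|R_1\|^2\le0.8\,\eta^2/\eps\le0.01$. If $y$ is a unit vector and
$s=\|\hat Ty\|\le1$, it follows that
\[
-1\le s^2-(s+0.1)^2\le y^T\hat T_ky\le s^2\le1 .\qedhere
\]
\end{proof}

We now use one cycle as a solver and two cycles as a preconditioner. The latter
also shifts the spectrum of $W$, a reconditioning device that is common for
covariance matrices \cite{TDLNW20}.

\begin{theorem}\label{thm:upper}
Let $\eps\le1/100$ and let $k\ge0$ be an integer. Then
\[
\delta_{2^k-1}(\kappa,\eps)^2\le\frac{\kappa(10\eps)^{k+2}}{12}
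\qquad\text{and}\qquad
\chi_{2^{k+1}-2}(\kappa,\eps)\le
\left(1+\sqrt{\frac{\kappa(10\eps)^{k+2}}{3}}\right)^2 .
\]
\end{theorem}

\begin{proof}
Let $T=T_k$ and $\omega=(\kappa(10\eps)^{k+2}/12)^{1/2}$. Lemma~\ref{lem:cycle}
gives
\begin{equation}\label{eq:omega}
\eta^2\|S^{1/2}T\|^2\le8\eta^2\mu_k\le\omega^2 .
\end{equation}
The solver applies the cycle of level $k$ to $Sz=X^TVb$, starting from $z=b$.
The initial error is $b-X^{-1}b=Fb$, so the output satisfies
\[
\|Xz-b\|_V=\|S^{1/2}TFb\|\le\omega\|b\|\le\omega\|b\|_V .
\]
This proves the first bound.

The preconditioner treats $Sz=w$ starting from $z=0$. It runs the cycle of level
$k$, one step with the matrix $G=V^{-1}+(1+1/\omega)\eta^2I$, and the cycle of
level $k$ again. The first of these $2^{k+1}-1$ steps needs no product. The
output is $Cw$, where $I-CS=T(I-GS)T$, that is,
\[
C=S^{-1}-TS^{-1}T^T+TGT^T .
\]
Normalize $w$ by $w^TS^{-1}w=1$, and set $y=T^Tw$ and $s=\eta\|y\|$. Then
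$s\le\omega$ by \eqref{eq:omega}, and $a=1-y^TS^{-1}y\ge0$ because
$\|\hat T_k\|\le1$. Let $\rho=(a+\|V^{-1/2}y\|^2)^{1/2}$. Since
$1=a+\|V^{-1/2}(y-F^Ty)\|^2$, the triangle inequality gives $|\rho-1|\le s$.
Moreover,
\[
w^TCw=\rho^2+(1+1/\omega)s^2 .
\]
This is at most $(1+\omega)(1+2\omega)$. The Cauchy--Schwarz inequality also
gives $1\le(\rho+s)^2\le\frac{1+2\omega}{1+\omega}\,w^TCw$. The eigenvalues of
$CS$ therefore lie in
\begin{equation}\label{eq:interval}
\left[\frac{1+\omega}{1+2\omega},\ (1+\omega)(1+2\omega)\right],
\end{equation}
whose endpoints have ratio $(1+2\omega)^2$. Finally,
$\|W\|\,\tilA^{-1}C\tilA^{-T}K$ is similar to $CS$.
\end{proof}

As an illustration, take $\eps=10^{-3}$ and $\kappa=10^{12}$, so that
$\kappa\eps=10^9$. With $k=4$, a preconditioner using $30$ products achieves a
condition number below $2.5$. Theorem~\ref{thm:lower} below shows that no
preconditioner formed from $\tilA$ and $W$ alone can guarantee less than
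$2.5\times10^5$.

\section{A family of worst-case examples}\label{lower-s}

The mechanism is already visible with three variables. Let $\kappa\ge4/\eps$,
$\tilA=I$, $b=(1,0,0)^T$ and
\[
\|Ax-b\|_{W^{-1}}^2=(x_0-1)^2
+\kappa\Big(x_1-\frac\eps4x_0-\frac{\eps}{\sqrt8}x_2\Big)^2
+\frac{\kappa\eps}4\Big(x_2-\frac{\eps}{\sqrt8}x_0\Big)^2 .
\]
The two terms in $x_0x_2$ cancel. Thus $A$ links $x_2$ directly to $x_0$, while
$K$ does not. If we start from $b$ and use one product with $K$ and any number of
diagonal scalings, we still have $x_2=0$. The first and last squares then add up
to at least $\kappa\eps^3/(32+\kappa\eps^3)$. The middle variable has doubled the
length of a link, at the price of a factor $4/\eps$ in the weights. We shall
repeat this operation, after showing that such examples bind all methods.

A \emph{chain of length $\ell\ge1$} consists of square matrices $X$ and $V$ of
the same order, a position $\pi(i)\in\{0,\ldots,\ell\}$ for each index $i$, and
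two indices $i_0$, $i_1$ at positions $0$ and $\ell$. We require that
$\|X-I\|\le\eps$, that $V$ be symmetric with spectrum in $[1,\kappa]$, and that
\[
V_{ij}=0\ \text{ if }\pi(i)\ne\pi(j),\qquad
(X^TVX)_{ij}=0\ \text{ if }|\pi(i)-\pi(j)|>1 .
\]
The chain is \emph{rooted} if row $i_0$ of both $X$ and $V$ is that of the
identity. Its \emph{correlation} is
\[
r=\frac{\Gamma_{i_0i_1}}{\sqrt{\Gamma_{i_0i_0}\Gamma_{i_1i_1}}},\qquad
\Gamma=(X^TVX)^{-1}.
\]
Note that $\Gamma$ is the covariance of a random vector $x$ such that $Xx$ has
covariance $V^{-1}$. We hide a chain by placing a random rotation between
consecutive positions. The following lemma says that a round of queries crosses
at most one of them.

\begin{lemma}\label{lem:hide}
Let $U_1,\ldots,U_\ell$ be uniformly distributed orthogonal $d\times d$ matrices
and $u$ a uniformly distributed unit vector, all independent. Consider a
deterministic procedure which, for each $j$, asks for at most $p$ products with
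$U_j$ or $U_j^T$, where $1\le p<d$. It runs an adaptive set-up phase, receives
$u$, performs $\ell-1$ rounds of simultaneous queries, and returns $y$ with
$\|y\|\le1$. Then
\[
\Ex\,|y^TU_\ell\cdots U_1u|\le(\ell+1)\sqrt{p/(d-p)} .
\]
\end{lemma}

\begin{proof}
Call the set-up phase round $0$. Let $P_j$ be the orthogonal projector onto the
span of the arguments of the products with $U_j$ and the results of the products
with $U_j^T$ made in rounds $0,\ldots,j-1$. Its rank is at most $p$. Define
$u_0=u$ and $u_j=U_j(I-P_j)u_{j-1}$. Then $\|u_j\|\le1$ and, by telescoping,
\begin{equation}\label{eq:tele}
|y^TU_\ell\cdots U_1u|\le|y^Tu_\ell|+\sum_{j=1}^{\ell}\|P_ju_{j-1}\| .
\end{equation}
Since $u$ is independent of the set-up phase, $\Ex\|P_1u_0\|^2\le p/d$.

Now fix $j\ge1$, and condition on $u$, on all $U_i$ with $i\ne j$, and on the
answers of rounds $0,\ldots,j-1$. This determines $u_{j-1}$, $P_j$ and $U_jP_j$.
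If $j<\ell$, it determines the queries of round $j$, and hence $P_{j+1}$. If
$j=\ell$, it determines $y$. By invariance of the uniform distribution, applied
to one query after another, $U_j$ is conditionally uniform among the orthogonal
matrices with the given value of $U_jP_j$. Hence $u_j$ is conditionally uniform
on a centred sphere of radius at most one in a subspace of dimension at least
$d-p$. It follows that $\Ex\|P_{j+1}u_j\|^2\le p/(d-p)$ for $j<\ell$, and that
$\Ex(y^Tu_\ell)^2\le1/(d-p)$. Taking expectations in \eqref{eq:tele} completes
the proof.
\end{proof}

Given a chain and orthogonal matrices $U_1,\ldots,U_\ell$, we set $\Phi_0=I_d$,
$\Phi_j=U_j\cdots U_1$ and
\begin{equation}\label{eq:lift}
\Omega=\diag(\Phi_{\pi(i)}),\qquad A=\Omega(X\otimes I_d)\Omega^T,\qquad
\tilA=I,\qquad W=V^{-1}\otimes I_d .
\end{equation}
These matrices satisfy \eqref{eq:class}.

\begin{lemma}\label{lem:chain}
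If there is a chain of length $\ell$ with correlation $r>0$, then
$\chi_{\ell-1}(\kappa,\eps)\ge(1+r)/(1-r)$. If it is rooted, then also
$\delta_{\ell-1}(\kappa,\eps)\ge r$. Both bounds hold already for problems of
the form \eqref{eq:lift}.
\end{lemma}

\begin{proof}
Fix a method of cost $\ell-1$, and draw $U_1,\ldots,U_\ell$ and $u$ as in
Lemma~\ref{lem:hide}. Since $\Omega$ commutes with $W$, we have
$K=\Omega(X^TVX\otimes I_d)\Omega^T$. Every block of $K$ is a fixed multiple of
$I_d$, of some $U_j$ or of some $U_j^T$. If $X$ has order $\nu$, a product with
$K$ can thus be computed from at most $\nu$ simultaneous queries to each $U_j$.
With $e_i$ the canonical basis vectors, let
\[
f_s=\Omega(e_{i_s}\otimes u)\big/\sqrt{\Gamma_{i_si_s}}\qquad(s=0,1).
\]
Then $f_0$ depends on $u$ only, $f_s^TK^{-1}f_s=1$ and $f_1^TK^{-1}f_0=r$.

Give the method the input $f_0$ and let $y$ be its output. For each value of the
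seed, apply Lemma~\ref{lem:hide} with $p=\nu q\ell$ to block $i_1$ of $y$,
normalized if it is nonzero. We obtain
\[
|f_1^Ty|\le\xi\|y\|,
\]
where $\xi\ge0$ is a random variable such that $\Ex\,\xi\to0$ as $d\to\infty$.

For a preconditioner, $y=Cf_0$. Let $\lambda\le\Lambda$ be the extreme
eigenvalues of $CK$, so that $\lambda K^{-1}\preceq C\preceq\Lambda K^{-1}$.
Evaluating these inequalities at $f_0+f_1$ and $f_0-f_1$ gives
\[
2\lambda(1+r)-2\Lambda(1-r)\le4f_1^TCf_0\le4\xi\Lambda\|\Gamma\|\,\|f_0\| .
\]
Thus $\lambda/\Lambda\le(1-r)/(1+r)+O(\xi)$, with a constant independent of $d$.

For a solver and a rooted chain, take $b=f_0$. Then $\Gamma_{i_0i_0}=1$,
$\|b\|_{W^{-1}}=1$ and $A^TW^{-1}b=f_0$, so the input is indeed just $f_0$. The
relative residual is $\delta=\|y-K^{-1}f_0\|_K$, and
$\|y\|\le\|\Gamma\|^{1/2}(1+\delta)$. By the Cauchy--Schwarz inequality,
\[
r=f_1^T(K^{-1}f_0-y)+f_1^Ty\le\delta+\xi\|\Gamma\|^{1/2}(1+\delta).
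\]

In both cases, the probability of beating the stated bound by a fixed margin
tends to zero as $d\to\infty$. This probability is an average over problems, so
for large $d$ it is below $1/2$ for at least one of them.
\end{proof}

We may now state the counterpart of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $0<\eps<1$, let $k\ge0$ and $m\ge1$ be integers, and assume that
$\kappa\ge(4/\eps)^k$. Set $\theta_m=\kappa(\eps/4)^{k+2m}$. Then
\[
\delta_{m2^k-1}(\kappa,\eps)^2\ge\frac{\theta_m}{1+\theta_m}
\qquad\text{and}\qquad
\chi_{2^{k+1}-1}(\kappa,\eps)\ge1+4\kappa(\eps/4)^{k+2}.
\]
\end{theorem}

\begin{proof}
For $1\le i\le2^k$, let $h(i)$ be the largest power of two dividing $i$, and let
$h(0)=2^{k+1}$. Define
\begin{equation}\label{eq:zeta}
\zeta_i=x_i-\frac\eps2\sum_{\substack{a=i\pm h(i)\\ a\le2^k}}
\sqrt{\frac{h(i)}{h(a)}}\;x_a,\qquad
v_i=\kappa\Big(\frac\eps4\Big)^{\log_2h(i)},\qquad
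\phi(x_0,\ldots,x_{2^k})=\sum_{i=1}^{2^k}v_i\zeta_i^2 .
\end{equation}
All the weights $v_i$ lie in $[1,\kappa]$. The last term of $\phi$ is
\begin{equation}\label{eq:link}
v\,(x_{2^k}-\beta x_0)^2,\qquad v=\kappa(\eps/4)^k,\qquad\beta=\eps/\sqrt8 .
\end{equation}

We first show that $\phi$ is tridiagonal. Let $\phi_j$ be the sum of the terms
with $h(i)\ge2^j$. Of two consecutive multiples of $2^j$ in $[0,2^k]$, exactly
one, say $i$, has $h(i)=2^j$; call the other $a$. We claim that the only cross
terms of $\phi_j$ are
\begin{equation}\label{eq:cross}
-\eps\,v_i\sqrt{h(i)/h(a)}\;x_ix_a,
\end{equation}
one for each such pair. For $j=k$ this is \eqref{eq:link}. To pass from $\phi_j$
to $\phi_{j-1}$, we add $v_c\zeta_c^2$ for the midpoint $c$ of each pair. Since
$v_c=4v_i/\eps$ and $h(c)=h(i)/2$, the coefficient of $x_ix_a$ in this square is
\[
2v_c\,\frac{\eps^2}{4}\,\frac{h(c)}{\sqrt{h(i)h(a)}}
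=\eps\,v_i\sqrt{h(i)/h(a)},
\]
which cancels \eqref{eq:cross}. The other two cross terms of the square are
those claimed for $j-1$. The case $j=0$ shows that $\phi$ is tridiagonal.

Now consider the two tridiagonal forms
\begin{gather}
x_0^2+\sum_{s=0}^{m-1}\phi(x_{s2^k},x_{s2^k+1},\ldots,x_{(s+1)2^k}),
\label{eq:formA}\\
x_{2^k}^2+\phi(x_{2^k},x_{2^k-1},\ldots,x_0)
+\phi(x_{2^k},x_{2^k+1},\ldots,x_{2^{k+1}}).\label{eq:formB}
\end{gather}
Each has one weighted square per variable. It can therefore be written as
$\|Xx\|_V^2$, where $V$ is diagonal and $X$ has unit diagonal. The strictly
lower triangular part of $X$ has at most one nonzero entry per row, so its norm
is its largest column norm. The entries of one of its columns come from a single
copy of $\phi$. By \eqref{eq:zeta}, their squares are distinct numbers of the
form $2^{-j}\eps^2/4$ with $j\ge1$. This part thus has norm at most $\eps/2$. The
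same argument applies to the upper part, and $\|X-I\|\le\eps$.

With $\pi(i)=i$, the forms \eqref{eq:formA} and \eqref{eq:formB} therefore define
chains of lengths $\ell=m2^k$ and $\ell=2^{k+1}$, and the first is rooted. To
find their correlations, let $Xx$ have covariance $V^{-1}$. By \eqref{eq:link},
the last variable in each copy of $\phi$ equals $\beta$ times the first plus an
uncorrelated term of variance $1/v$. For \eqref{eq:formA}, this gives
\[
\Gamma_{00}=1,\qquad\Gamma_{0\ell}=\beta^m,\qquad
\Gamma_{\ell\ell}=\beta^{2m}+\frac1v\sum_{s=0}^{m-1}\beta^{2s}
\le\beta^{2m}+\frac2v .
\]
Since $v\beta^{2m}/2=2^{m-1}\theta_m$, we get $r^2\ge\theta_m/(1+\theta_m)$. For
\eqref{eq:formB}, we find $r=\beta^2/(\beta^2+1/v)$, so that
$(1+r)/(1-r)=1+2v\beta^2=1+4\theta_1$. Lemma~\ref{lem:chain} now gives both
bounds.
\end{proof}

For $m=1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} involve the same power of
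$\eps$ at the same cost. This gives the exact form of the accuracy rule for
these budgets.

\begin{corollary}\label{cor:rule}
Fix $k\ge0$ and consider any sequence of pairs $(\kappa,\eps)$ with $\eps\to0$.
Then $\delta_{2^k-1}(\kappa,\eps)\to0$ if and only if $\kappa\eps^{k+2}\to0$, and
$\chi_{2^{k+1}-2}(\kappa,\eps)=O(1)$ if and only if $\kappa\eps^{k+2}=O(1)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. Along a subsequence on which
$\kappa\eps^{k+2}$ stays away from zero, we eventually have
$\kappa\ge(4/\eps)^k$. Necessity then follows from Theorem~\ref{thm:lower} and
from $\chi_{2^{k+1}-2}\ge\chi_{2^{k+1}-1}$.
\end{proof}

Letting $k$ depend on $\kappa$ instead, we obtain the cost of solving
\eqref{eq:wls}.

\begin{corollary}\label{cor:cost}
Let $\eps\le1/100$, and let $\tau(\delta)$ be the least cost of a solver that
guarantees the relative residual $\delta\in(0,1/2]$. Set
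$\gamma_-=1/\log_2(4/\eps)$ and $\gamma_+=1/\log_2(1/(10\eps))$. Then
\[
\tfrac12\,\kappa^{\gamma_-}\Big\lfloor\gamma_-\log_2\frac1{2\delta}\Big\rfloor
\le\tau(\delta)\le
4\,\kappa^{\gamma_+}\Big\lceil\gamma_+\log_2\frac1\delta\Big\rceil .
\]
If $\kappa\ge16/\eps^2$, then also
$\frac18\kappa^{\gamma_-}\le\tau(1/2)\le\frac12\kappa^{\gamma_+}$. The lower
bounds hold for all $\eps\in(0,1)$.
\end{corollary}

\begin{proof}
Take $k=\lfloor\gamma_-\log_2\kappa\rfloor$ and
$m=\lfloor\gamma_-\log_2(1/(2\delta))\rfloor$. We may assume that $m\ge1$. Then
$\theta_m\ge4\delta^2$, so $\theta_m/(1+\theta_m)\ge2\delta^2$, and
Theorem~\ref{thm:lower} gives $\tau(\delta)\ge m2^k\ge m\kappa^{\gamma_-}/2$.

For the upper bound, take $k=\lceil\gamma_+\log_2\kappa\rceil$, so that
$2\omega\le10\eps$ in \eqref{eq:interval}. Run the preconditioned Richardson
iteration from zero, with the optimal step for that interval. With
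$\chi=(1+2\omega)^2$, each iteration multiplies the weighted residual norm by at
most $(\chi-1)/(\chi+1)\le\sqrt\chi-1\le10\eps$. It costs
$2^{k+1}-1\le4\kappa^{\gamma_+}$ products.

For $\tau(1/2)$, use Theorem~\ref{thm:lower} with $m=1$ and
$k=\lfloor\gamma_-\log_2\kappa\rfloor-2$, which gives
$\delta_{2^k-1}^2\ge1/2$. Then use Theorem~\ref{thm:upper} with
$k=\lceil\gamma_+\log_2\kappa\rceil-2$, which gives $\delta_{2^k-1}^2\le1/12$.
Both values of $k$ are nonnegative when $\kappa\ge16/\eps^2$.
\end{proof}

\section{Consequences for weakly-constrained data assimilation}\label{da-s}

In the state formulation of weakly-constrained 4D-Var with $N\ge1$ sub-windows,
the background term of the linearized objective is
$\frac12\|Lx-b\|_{D^{-1}}^2$, where
\begin{equation}\label{eq:L}
L=\begin{pmatrix}I&&&\\-M_1&I&&\\&\ddots&\ddots&\\&&-M_N&I\end{pmatrix},
\qquad D=\begin{pmatrix}B&\\&Q\end{pmatrix}.
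\end{equation}
Here $M_j$ is the linearized model on sub-window $j$, $B$ is the background
covariance, and $Q$ is the joint covariance of the $N$ model errors. As in
\cite{GGST18}, we leave out the observation term, take $A=L$ and $W=D$, and form
$\tilL$ by replacing each $M_j$ by an approximation. If this approximation is
zero, then $\tilL=I$ and $\|E\|=\max_j\|M_j\|$.

The usual assumption is that the model errors are uncorrelated in time, that is,
$Q=\diag(Q_1,\ldots,Q_N)$. The next theorem shows that this assumption removes
the obstruction of Section~\ref{lower-s}, whereas the bidiagonal form of $L$
alone does not.

\begin{theorem}\label{thm:da}
Consider solvers that access the model through products with $K=L^TD^{-1}L$.
\begin{enumerate}
\item If $Q=\diag(Q_1,\ldots,Q_N)$, then $3s$ products give a relative residual
of at most $\sqrt\kappa\,\eps^{s+1}$ for every integer $s\ge0$, and $3N$
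products give the exact solution.
\item Let $0<\eps<1$ and $\kappa\ge(8/\eps)^{N+1}$, and allow $Q$ to couple
different times. Every solver that guarantees the relative residual $1/2$ on all
problems \eqref{eq:L} with $\tilL=I$, $\|M_j\|\le\eps$ and
$\|D\|\,\|D^{-1}\|\le\kappa$ has cost at least $2^{N-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The matrix $K$ is block tridiagonal, with $K_{j,j-1}=-Q_j^{-1}M_j$. If $z$ is
supported on the times congruent to $j-1$ modulo $3$, then
$(Kz)_j=-Q_j^{-1}M_jz_{j-1}$. Three products with $K$ thus yield one product
with $L$, and hence one with $E$. The vector $x=\tilL^{-1}\sum_{i=0}^s(-E)^ib$
satisfies $Lx-b=-(-E)^{s+1}b$, which gives the first bound. The second follows
from $E^{N+1}=0$.

2. Let $k=N-1$ and $v_j=(4/\eps)^2(8/\eps)^j$. We build a rooted chain of length
$2^k$ by adding variables and terms to a quadratic form, in stages $0,\ldots,k$.
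Each variable $i$ has a generation $g(i)$. Each variable other than $i_0$ also
has a parent $a$, and its row of $X$ is the linear form
\[
\zeta_i=x_i-\eps\,2^{g(a)-g(i)}x_a .
\]
At stage $0$ we have $i_0$, of generation $-1$ at position $0$, and its child
$i_1$, of generation $0$ at position $2^k$. The form is
$x_{i_0}^2+v_0\zeta_{i_1}^2$.

Call a cross term a \emph{link} if it joins different positions. We maintain two
properties after stage $j$, both of which hold for $j=0$.
\begin{itemize}
\item[(a)] Each link has the form $\alpha x_ax_i$, with $g(a)<g(i)=j$,
$|\pi(a)-\pi(i)|=2^{k-j}$ and $|\alpha|\le2v_j\eps\,2^{g(a)-j}$.
\item[(b)] Each variable $a$ occurs in at most $2^{j+1-g(a)}$ links.
\end{itemize}
At stage $j+1$, for each link $\alpha x_ax_i$, we create a child $a'$ of $a$ and
a child $i'$ of $i$. Both have generation $j+1$ and lie at the midpoint of the
link. We add to the form
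\[
v_{j+1}\big(\zeta_{a'}^2+\zeta_{i'}^2+c\,\zeta_{a'}\zeta_{i'}\big).
\]
The coefficient of $x_ax_i$ in this expression is
$c\,v_{j+1}\eps^22^{g(a)-j-2}=2c\,v_j\eps\,2^{g(a)-j}$. By (a), some
$c\in[-1,1]$ cancels the link, and we choose that value. Four new links appear,
joining each of $a,i$ to each of $a',i'$. They satisfy (a) for $j+1$ because
$|c|\le1$. Each new variable occurs in two links and the count for each old
variable doubles, so (b) also holds.

After stage $k$, all links join adjacent positions. The matrix $V$ has diagonal
blocks $1$, $v_0$ and
$v_j\left(\begin{smallmatrix}1&c/2\\c/2&1\end{smallmatrix}\right)$. It couples
only equal positions, and its spectrum lies in
$[1,\frac32v_k]\subset[1,\kappa]$. By (b), a variable $a$ has at most $2^s$
children of generation $g(a)+s$. Since $X-I$ has at most one nonzero entry per
row,
\[
\|X-I\|^2\le\sum_{s\ge1}2^s(\eps\,2^{-s})^2=\eps^2 .
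\]
We thus have a rooted chain. If $Xx$ has covariance $V^{-1}$, then $x_{i_0}$ and
$\zeta_{i_1}=x_{i_1}-\frac\eps2x_{i_0}$ are uncorrelated, with variances $1$ and
$\eps^2/16$. Hence $r^2=4/5$.

Finally, assign time $0$ to $i_0$, and to every other variable the time of its
parent plus one. No time exceeds $k+1=N$. Add uncoupled variables of weight one
at position $0$ until all times $0,\ldots,N$ have equally many variables. When
the variables are ordered by time, the matrices \eqref{eq:lift} have the form
\eqref{eq:L}, with $B=I$ and $\|M_j\|\le\eps$. By Lemma~\ref{lem:chain}, no
solver of cost $2^k-1$ guarantees a relative residual below $\sqrt{4/5}$ on these
problems.
\end{proof}

Each problem in part 2 is solved exactly by one sweep of $N$ model integrations.
Its difficulty comes entirely from treating $L^TD^{-1}L$ as a single operator.
With strongly ill-conditioned and time-correlated model errors, it can thus be
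exponentially cheaper to spend model integrations on improving $\tilL^{-1}$ than
to spend them on further products with this operator.

\section{Conclusions}\label{concl-s}

We have determined how far the rule $\kappa\eps=O(1)$ of \cite{GGST18} can be
relaxed for square problems solved through their normal matrix. For fixed $k$
and $\eps\to0$, the rule for preconditioners of cost $2^{k+1}-2$ is
$\kappa\eps^{k+2}=O(1)$. It cannot be improved by randomization, or by set-up and
block products whose number is independent of the dimension. The assumption that
$A$ is square matters. With $\tilA=(I,\,0)^T$, $A=(I,\,\eps Z^T)^T$, $\|Z\|\le1$
and $W^{-1}=\diag(I,\kappa I)$, the normal matrix is an arbitrary symmetric
matrix with spectrum in $[1,1+\kappa\eps^2]$, and the classical square-root lower
bound applies.

Several questions remain. The constants multiplying $\eps$ in our two bounds are
$1/4$ and $10$, so the exponent of $\kappa$ is identified only to leading order
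as $\eps\to0$. We do not know whether it stays below $1/2$ for every $\eps<1$.
Our cycle also requires spectral truncations of $W$, which are cheap when $W$ is
diagonal or diagonalized by a fast transform but may be costly otherwise. Its
behaviour in finite precision has not been analyzed.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{AltsParr23}
J.~M. Altschuler and P.~A. Parrilo.
Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize
schedule. arXiv:2309.07879, 2023.

\bibitem{AxelVass89}
O.~Axelsson and P.~S. Vassilevski.
Algebraic multilevel preconditioning methods, I.
\emph{Numer. Math.}, 56:157--177, 1989.

\bibitem{BraePeis86}
D.~Braess and P.~Peisker.
On the numerical solution of the biharmonic equation and the role of squaring
matrices for preconditioning.
\emph{IMA J. Numer. Anal.}, 6:393--404, 1986.

\bibitem{BGN70}
B.~L. Buzbee, G.~H. Golub and C.~W. Nielson.
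On direct methods for solving Poisson's equations.
\emph{SIAM J. Numer. Anal.}, 7:627--656, 1970.

\bibitem{DEM26}
M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer.
The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{GGST18}
S.~Gratton, S.~G\"urol, E.~Simon and Ph.~L. Toint.
A note on preconditioning weighted linear least-squares, with consequences for
weakly constrained variational data assimilation.
\emph{Q. J. R. Meteorol. Soc.}, 144:934--940, 2018. arXiv:1709.09031.

\bibitem{GratSartTshi11}
S.~Gratton, A.~Sartenaer and J.~Tshimanga.
On a class of limited memory preconditioners for large scale linear systems with
multiple right-hand sides.
\emph{SIAM J. Optim.}, 21:912--935, 2011.

\bibitem{KMSSVY21}
J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant and H.~Yuan.
Big-Step-Little-Step: Efficient gradient methods for objectives with multiple
scales. arXiv:2111.03137, 2021.

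\bibitem{LNZ25}
L.~Lazzarino, Y.~Nakatsukasa and U.~Zerbinati.
Preconditioned normal equations for solving discretised partial differential
equations. arXiv:2502.17626, 2025.

\bibitem{NemiYudi83}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OlivTerh08}
R.~Oliveira and B.~M. Terhal.
The complexity of quantum spin systems on a two-dimensional square lattice.
\emph{Quantum Inf. Comput.}, 8:900--924, 2008.

\bibitem{Sham26}
O.~Shamir.
A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\bibitem{TDLNW20}
J.~M. Tabeart, S.~L. Dance, A.~S. Lawless, N.~K. Nichols and J.~A. Waller.
Improving the condition number of estimated covariance matrices.
\emph{Tellus A}, 72, 2020.

\bibitem{Trem06}
Y.~Tr\'emolet.
Accounting for an imperfect model in 4D-Var.
\emph{Q. J. R. Meteorol. Soc.}, 132:2483--2504, 2006.

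\bibitem{Wath22}
A.~Wathen.
Some comments on preconditioning for normal equations and least squares.
\emph{SIAM Review}, 64:640--649, 2022.

\bibitem{WoodSreb16}
B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\end{thebibliography}
}

\end{document}
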